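\documentclass[aps,pra,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Threshold-Free and Asymptotically Optimal Quantum Reading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A bit is stored in a cell with one of two reflectivities $r_0<r_1$ and is read non-adaptively, using $N$ signal photons on average and noiseless idlers. Pirandola proved that two-mode squeezed light beats all classical light above a threshold value of $N$, and left open the problem of the optimal transmitter. We remove the threshold and solve the optimization at high energy. For a pure-loss memory with fixed $0<r_0<r_1<1$, the minimum error probability is asymptotic to $K(N)\,N\mu^{2N}$, where $\mu=\sqrt{r_0r_1}+\sqrt{(1-r_0)(1-r_1)}$ and $K$ is an explicit positive periodic function. Two-mode states of bounded Schmidt rank achieve this asymptotically, while no Gaussian state achieves even its exponent. When the bandwidth is unrestricted, bit-independent additive Gaussian noise on the reflected light affects the optimum only through a rescaling of the reflectivities.
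\end{abstract}

\maketitle

Entangled light can identify an absorbing object more reliably than laser light of the same energy. A basic example is quantum reading, introduced by Pirandola~\cite{Pir} and later demonstrated in the laboratory~\cite{Ort}, where the object is a memory cell whose reflectivity stores a bit. The central theorem of Ref.~\cite{Pir} says that Einstein-Podolsky-Rosen (EPR) correlations beat all classical sources once the signal energy exceeds a threshold. This threshold diverges as the two reflectivities approach each other. The same work asks which source is best at a given energy.

Much of the structure of this problem is now understood. Nair and Yen showed that the signal can be taken diagonal in photon number~\cite{NY}. Nair expressed the error probability of such sources as a series and minimized the output fidelity~\cite{Nair11,Nair18}. Other work treats particular non-Gaussian sources~\cite{Tej}, computable bounds for bosonic channel discrimination~\cite{HLSW}, and the purity of optimal idler-free probes~\cite{Gag}. The fidelity, however, fixes the error exponent only within a factor of two. To our knowledge, the optimal exponent has been determined only when one of the reflectivities is $0$ or $1$.

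In this Letter we first show that the quantum advantage has no energy threshold. We then determine the minimum error probability at high energy, including its prefactor, for all distinct reflectivities strictly between $0$ and $1$. An asymptotically optimal source is a dominant component of almost definite photon number, superposed with a few faint components of much larger photon number. Finally, we extend these results to thermal noise which is independent of the stored bit and does not act on the idlers.

We use the model of Ref.~\cite{Pir}. An equiprobable bit $u$ selects a pure-loss channel $\mathcal{E}(r_u)$, where $0\le r_0<r_1\le1$, and we put $t_u:=1-r_u$. A transmitter $T$ is any state of $M$ signal modes and any number of idler modes. Each signal mode meets the cell once, and the idlers are kept without noise. The bandwidth $M$ is free. The only constraint is on the energy $N$, the mean total photon number of the signal. We write $P_{err}(T)$ for the error probability under the best joint measurement, and $P_{opt}(N)$ for its infimum over transmitters of energy $N$.

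Put $\Delta_r:=(\sqrt{r_1}-\sqrt{r_0})^2$ and $\Delta_t:=(\sqrt{t_0}-\sqrt{t_1})^2$. By Theorem~1 of Ref.~\cite{Pir}, every classical transmitter (mixture of coherent states) has error probability at least
\begin{equation}
\mathcal{C}(N,r_0,r_1):=\tfrac12\Big(1-\sqrt{1-e^{-N\Delta_r}}\Big). \label{classical}
\end{equation}
The EPR transmitter $T_{M,N}$ consists of $M$ two-mode squeezed vacua, each with $N/M$ mean signal photons. The threshold theorem of Ref.~\cite{Pir} states that some $T_{M,N}$ violates this bound if $N>N_{th}:=2\ln2/\Delta_t$. Our first result removes the condition. All proofs are in the Appendix.

\begin{theorem}[no threshold]\label{T1}
For all $0\le r_0<r_1\le1$ and all $N>0$, we have $P_{err}(T_{M,N})<\mathcal{C}(N,r_0,r_1)$ for every sufficiently large $M$. If $s:=\sqrt{r_0r_1}>1/2$, it is enough that $M\ge N(1-s)^2/(2s-1)$.
\end{theorem}

\noindent For $r_0=0.85$ and $r_1=0.95$, where $N_{th}\simeq52$, a single squeezed pair therefore beats all classical light throughout $0<N\le77$.

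We next ask how large the advantage can be. The relevant quantities are
\begin{equation}
\mu:=\sqrt{r_0r_1}+\sqrt{t_0t_1}<1,\qquad \kappa:=-2\ln\mu .
\end{equation}
For integer $N$, the fidelity bounds of Ref.~\cite{Nair11} read
\begin{equation}
\tfrac14\mu^{2N}\le P_{opt}(N)\le\tfrac12\mu^{N}. \label{known}
\end{equation}
If $r_0=0$ or $r_1=1$, a number state comes within a factor of two of the lower bound. For all the remaining memories, define
\begin{equation}
\gamma:=\frac1\mu\sqrt{\frac{t_0}{t_1}}>1,\qquad \theta:=\frac1\mu\sqrt{\frac{r_0}{r_1}}\in(0,1). \label{gt}
\end{equation}
Let $m:\mathbb{R}\to(0,\infty)$ be the piecewise linear function with $m(n)=\mu^n$ at the integers. For $y\ge0$, $m(y)$ is the minimum root fidelity at energy $y$~\cite{Nair18}. Set
\begin{equation}
\Phi(N):=\mu^{-2N}\min_{x>0}\frac{m(N-x)^2}{x}. \label{Phi}
\end{equation}
This function has period one and satisfies $e\kappa\le\Phi\le e\kappa/\mu^2$. We can now state the main result.

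\begin{theorem}[optimal reading]\label{T2}
Fix $0<r_0<r_1<1$. As $N\to\infty$,
\begin{equation}
P_{opt}(N)=[1+o(1)]\,\frac{\gamma-1}{2\sqrt{\theta(2-\theta)}}\;\Phi(N)\,N\mu^{2N}. \label{main}
\end{equation}
The right-hand side is achieved by states $\sum_n\sqrt{p_n}\,|n\rangle|n\rangle$ of one signal mode and one idler mode, with at most $2+\lceil\ln2/\ln\gamma\rceil$ nonzero terms.
\end{theorem}

\noindent The optimal error exponent is therefore $\kappa$, and the lower bound in Eq.~(\ref{known}) is too small by a factor of exact order $N$. The proof of the threshold theorem in Ref.~\cite{Pir} certifies the exponent $\Delta_r+\Delta_t/2$, against the classical value $\Delta_r$. Since $\kappa>2(1-\mu)=\Delta_r+\Delta_t$, the true gain in exponent is more than twice the certified one. For $r_0=0.85$ and $r_1=0.95$, the exponents are $0.0028$ for classical light, $0.0150$ for number states, $0.0162$ from the threshold theorem, and $\kappa=0.0298$.

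The mechanism is as follows. The idler reveals the number $k$ of lost photons, and for each $k$ the receiver must distinguish two unnormalized vectors. The error is roughly their squared overlap divided by the larger squared norm. A number state minimizes the total overlap, but this overlap is concentrated at $k\simeq\gamma t_1N$, where both norms are exponentially small. Now add a component with $\gamma N$ photons and weight of order $1/N$. Under $u=1$ it typically loses just this many photons. It thus enlarges the denominator exponentially, while adding almost nothing to the overlap and costing only $O(1)$ photons. The new component has its own weak value of $k$, which is repaired by a component at $\gamma^2N$, and so on up to $2N$.

This ladder is tuned to the memory. At the price of another factor of order $N$, one transmitter serves all memories and obeys an explicit bound at finite energy. For $N\ge1$, let $U_N$ be the state $\sum_n\sqrt{p_n}|n\rangle|n\rangle$ supported on $n\ge\ell$, with
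\begin{equation}
p_{\ell+j}=(1-w)\delta_{j0}+w\frac{N^j}{(N+1)^{j+1}},\qquad \ell:=\lfloor N\rfloor-1,\qquad w:=\frac{N-\ell}{N}. \label{UN}
\end{equation}
Its energy is $\ell+wN=N$.

\begin{theorem}[universal transmitter]\label{T3}
For $0\le r_0<r_1<1$ and $N\ge1$, with $\gamma$ as in Eq.~(\ref{gt}),
\begin{equation}
P_{err}(U_N)\le\tfrac12e^{\gamma-1}N(N+1)\,\mu^{2N-4}.
\end{equation}
For $0<r_0<r_1=1$, we have $P_{err}(U_N)\le\frac12\mu^{2N-4}$.
\end{theorem}

\noindent The standard sources cannot reach this exponent.

\begin{theorem}[Gaussian and number states]\label{T4}
Let $0<r_0<r_1<1$. Every Gaussian transmitter of energy $N$, of any bandwidth, satisfies
\begin{equation}
P_{err}(T)\ge\tfrac14e^{-\kappa_GN},\qquad\kappa_G:=4\,\frac{1-\mu}{1+\mu}<\kappa .
\end{equation}
The error exponent of number states is also strictly smaller than $\kappa$.
\end{theorem}

\textit{Presence of thermal noise}.~Suppose that each reflected mode also passes through the channel $\mathcal{N}(\varepsilon)$, which adds Gaussian noise of variance $\varepsilon$ to each quadrature (in vacuum units). The noise does not depend on $u$, and the idlers remain noiseless. This is the usual background model of quantum illumination~\cite{NG}. It does not cover the bit-dependent noise and idler noise studied numerically in Ref.~\cite{Pir}.

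\begin{theorem}[noise as loss]\label{T5}
In this model, let $\varepsilon\ge0$, $G:=1+\varepsilon/2$, $N>0$ and $0\le r_0<r_1\le1$. The infimum of the error probability over transmitters of energy $N$ and arbitrary bandwidth equals $P_{opt}(N)$ for the pure-loss memory $\{r_0/G,r_1/G\}$. Moreover, $T_{M,N}$ beats every classical transmitter of energy $N$, of any bandwidth, for all sufficiently large $M$.
\end{theorem}

\noindent The lower bound here is the data-processing argument of Nair and Gu~\cite{NG}. Our contribution is its exact attainability, for which we extend the conversion receiver of Shi, Zhang and Zhuang~\cite{SZZ} from squeezed vacua to arbitrary photon-number distributions. For $r_0=0$ and $r_1<G$, Theorems~\ref{T3} and~\ref{T5} show that the Nair--Gu exponent $-\ln(1-r_1/G)$ is attained without any weak-reflection approximation.

\textit{Conclusion}.~Entanglement improves the reading of a pure-loss memory at every positive energy, and for $0<r_0<r_1<1$ the best performance at high energy is given by Eq.~(\ref{main}). That formula is asymptotic at fixed reflectivities, and we have no closed form for $P_{opt}$ at finite $N$. Our constructions use the fact that the mean photon number is constrained, rather than the peak. Peak constraints, adaptive readers and optical circuits for the optimal receiver are not treated here.

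\bigskip
\begin{center}
{\LARGE Appendix}

{\Large (Supplemental Material)}
\end{center}

Section~\ref{S1} recalls the reduction of the problem to photon-number distributions. Section~\ref{S2} compares EPR and classical transmitters. Section~\ref{S3} proves the optimal reading theorem. Section~\ref{S4} treats the universal transmitter, Sec.~\ref{S5} treats Gaussian and number states, and Sec.~\ref{S6} adds thermal noise.

\section{Reduction to photon-number distributions}\label{S1}

The material of this section is essentially that of Refs.~\cite{Nair11,NY}. Write $b_{n,t}(k):=\binom nk t^k(1-t)^{n-k}$. For a distribution $p$ on the nonnegative integers, set
\begin{equation}
A_k:=\sum_np_nb_{n,t_0}(k),\qquad B_k:=\sum_np_nb_{n,t_1}(k),\qquad C_k:=\sum_np_n\sqrt{b_{n,t_0}(k)b_{n,t_1}(k)}.
\end{equation}
Then $A$ and $B$ are probability distributions, and $C_k^2\le A_kB_k$. Define
\begin{equation}
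h(A,B,C):=\tfrac14\Big[A+B-\sqrt{(A+B)^2-4C^2}\Big],\qquad P(p):=\sum_kh(A_k,B_k,C_k).
\end{equation}
By Helstrom's formula~\cite{Hel}, $h$ is the minimum error contributed, at equal priors, by two unnormalized vectors with squared norms $A,B$ and overlap $C$.

\begin{lemma}\label{L1}
If the total signal photon number of $T$ has distribution $p$, then $P_{err}(T)\ge P(p)$. Equality holds for $\sum_n\sqrt{p_n}|n\rangle|n\rangle$. Hence $P_{opt}(N)$ is the infimum of $P(p)$ over distributions of mean $N$.
\end{lemma}

\textbf{Proof.}~Purifying $T$ with further idlers cannot increase the error, so take it to be $\sum_{\mathbf n}\sqrt{p_{\mathbf n}}|\mathbf n\rangle|\chi_{\mathbf n}\rangle$ with unit vectors $\chi_{\mathbf n}$. Nor can the error increase if the receiver is told the pattern $\mathbf k=(k_1,\dots,k_M)$ of lost photons. The output for this pattern is
\[
\sum_{\mathbf n\ge\mathbf k}\Big[p_{\mathbf n}\prod_ib_{n_i,t_u}(k_i)\Big]^{1/2}|\mathbf n-\mathbf k\rangle|\chi_{\mathbf n}\rangle .
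\]
Let $A_{\mathbf k},B_{\mathbf k},C_{\mathbf k}$ be the squared norms and the overlap of these vectors for $u=0,1$. Then
\begin{equation}
P_{err}(T)\ge\sum_{\mathbf k}h(A_{\mathbf k},B_{\mathbf k},C_{\mathbf k}). \label{pattern}
\end{equation}
Equality holds if $|\chi_{\mathbf n}\rangle=|\mathbf n\rangle$, since different patterns then occupy orthogonal subspaces. By Vandermonde's identity, summing $A_{\mathbf k},B_{\mathbf k},C_{\mathbf k}$ over the patterns with $|\mathbf k|:=\sum_ik_i=k$ gives $A_k,B_k,C_k$. Finally, $\sqrt{S^2-4C^2}=\inf_y(S\cosh y-2C\sinh y)$ for $S\ge2|C|$. Thus $h$ is a supremum of linear functions and is subadditive, which proves the claim.~$\blacksquare$

\medskip
We have $h=C^2/[A+B+\sqrt{(A+B)^2-4C^2}]$, and the square root lies between $|A-B|$ and $A+B$. Therefore
\begin{equation}
\sum_k\frac{C_k^2}{A_k+B_k}\le2P(p)\le\sum_k\frac{C_k^2}{\max(A_k,B_k)}. \label{sandwich}
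\end{equation}
Terms with $C_k=0$ are omitted from all such sums. The Cauchy--Schwarz inequality now gives the fidelity bound
\begin{equation}
P(p)\ge Z^2/4,\qquad Z:=\sum_kC_k=\sum_np_n\mu^n. \label{fid}
\end{equation}
For $\mu>0$ we put $q:=\sqrt{t_0t_1}/\mu$, so that
\begin{equation}
C_k=\sum_np_n\mu^nb_{n,q}(k). \label{Cq}
\end{equation}
If $0<r_0<r_1<1$, then $q/(1-q)$ is the geometric mean of $t_0/r_0$ and $t_1/r_1$. Hence $t_1<q<t_0$. In this notation $\gamma=q/t_1>1$ and $\theta=(1-q)/r_1<1$.

\section{Quantum-classical comparison at every energy}\label{S2}

Suppose that two probability distributions $A,B$ on a countable set, and overlaps $C$, satisfy $C_k^2\le FA_kB_k$ for all $k$, where $0\le F\le1$. Then
\[
(A_k+B_k)^2-4C_k^2\ge(1-F)(A_k+B_k)^2+F(A_k-B_k)^2 .
\]
Taking square roots, summing, and using the triangle inequality in $\mathbb{R}^2$, we obtain
\begin{equation}
\sum_kh(A_k,B_k,C_k)\le\tfrac12\Big[1-\sqrt{1-F(1-\delta^2)}\Big],\qquad\delta:=\tfrac12\sum_k|A_k-B_k| . \label{gain}
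\end{equation}

\textbf{Proof of Theorem~\ref{T1}.}~Each pair in $T_{M,N}$ has $p_n=(1-z)z^n$, with $z=N/(M+N)$. For one pair,
\[
A_k=\frac{(1-z)(zt_0)^k}{(1-zr_0)^{k+1}},\qquad B_k=\frac{(1-z)(zt_1)^k}{(1-zr_1)^{k+1}},\qquad C_k=\frac{(1-z)(z\sqrt{t_0t_1})^k}{(1-zs)^{k+1}} .
\]
Thus $C_k^2=f^{k+1}A_kB_k$, where
\[
f:=\frac{(1-zr_0)(1-zr_1)}{(1-zs)^2}=1-\frac{z\Delta_r}{(1-zs)^2}\in(0,1).
\]
For $M$ pairs these quantities multiply, so $C_{\mathbf k}^2\le f^MA_{\mathbf k}B_{\mathbf k}$. Since Eq.~(\ref{pattern}) is an equality for this transmitter, Eq.~(\ref{gain}) bounds $P_{err}(T_{M,N})$ with $F=f^M$. By Eq.~(\ref{classical}), it remains to show that
\begin{equation}
f^M(1-\delta^2)<e^{-N\Delta_r}. \label{goal}
\end{equation}
The event that no photon is lost gives
\[
\delta\ge(1+Nt_1/M)^{-M}-(1+Nt_0/M)^{-M}>0 .
\]
As $M\to\infty$, this lower bound tends to $e^{-Nt_1}-e^{-Nt_0}>0$, while $f^M\to e^{-N\Delta_r}$. This proves Eq.~(\ref{goal}) for large $M$.

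For the explicit bandwidth, use $Mz=N(1-z)$ to get
\[
f^M\le\exp\Big[-N\Delta_r\frac{1-z}{(1-zs)^2}\Big].
\]
Since $\delta>0$, Eq.~(\ref{goal}) holds whenever $1-z\ge(1-zs)^2$. This condition is equivalent to $M(2s-1)\ge N(1-s)^2$.~$\blacksquare$

\section{``Optimal reading'' theorem}\label{S3}

In this section $0<r_0<r_1<1$ are fixed, and constants may depend on them. We put $\chi:=[\theta(2-\theta)]^{-1/2}$.

The function $m$ is convex, $\ln m$ is Lipschitz, $m(y+1)=\mu m(y)$, and $\mu^y\le m(y)\le\mu^{y-1}$. Hence $\mu^{-2N}m(N-x)^2/x$ lies between $e^{\kappa x}/x$ and $\mu^{-2}e^{\kappa x}/x$. This gives the properties of $\Phi$ stated after Eq.~(\ref{Phi}). It also shows that the minimizers in Eq.~(\ref{Phi}) exist and stay in a fixed compact subset of $(0,\infty)$.

\subsection{A binomial estimate}

\begin{lemma}\label{L2}
If $n\to\infty$ and $n'=\gamma n+O(1)$, then $\sum_{k=0}^nb_{n,q}(k)^2/b_{n',t_1}(k)\to\chi$.
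\end{lemma}

\textbf{Proof.}~The sum is the mean of $\Lambda(k):=b_{n,q}(k)/b_{n',t_1}(k)$ under $b_{n,q}$. The two binomial laws have means $nq$ and $nq+O(1)$, and the ratio of their variances tends to $\theta$. Write $k=nq+y\sqrt{nq(1-q)}$. The de Moivre--Laplace local limit theorem~\cite{Fel} gives
\[
\Lambda(k)=\theta^{-1/2}e^{-(1-\theta)y^2/2}+o(1),
\]
uniformly for bounded $y$. Moreover,
\[
\frac{\Lambda(k+1)}{\Lambda(k)}=\frac{(n-k)\,q\,r_1}{(n'-k)\,t_1(1-q)} .
\]
This ratio exceeds $1$ exactly when
\[
k(q-t_1)<nqr_1-n't_1(1-q)=nq(q-t_1)+O(1).
\]
So $\Lambda$ is maximal at some $k=nq+O(1)$, and is therefore uniformly bounded. By the central limit theorem, its mean tends to $\theta^{-1/2}\,\mathbb{E}\,e^{-(1-\theta)Y^2/2}=\chi$, where $Y$ is standard normal.~$\blacksquare$

\subsection{The ladder transmitter}

Let $N$ be large, and let $x$ attain the minimum in Eq.~(\ref{Phi}). Let $p^0$ be the distribution of mean $N-x$ supported on $\lfloor N-x\rfloor$ and $\lfloor N-x\rfloor+1$. Then $\sum_np^0_n\mu^n=m(N-x)$. Put $J:=\lceil\ln2/\ln\gamma\rceil$ and $n_j:=\lceil\gamma^jN\rceil$ for $1\le j\le J$, and define
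\begin{equation}
p:=\Big(1-\sum_{j=1}^Jw_j\Big)p^0+\sum_{j=1}^Jw_j\delta_{n_j}.
\end{equation}
We take $w_j=N^{-2}$ for $j\ge2$. The weight $w_1$ is fixed by the energy constraint $\sum_jw_j(n_j-N+x)=x$, which gives
\begin{equation}
w_1=[1+o(1)]\frac{x}{(\gamma-1)N}. \label{w1}
\end{equation}
Thus $p$ is a distribution of mean $N$ with at most $J+2$ atoms.

Introduce the norm $\|v\|^2:=\sum_{k\le n_J}v_k^2/\max(A_k,B_k)$. Equations~(\ref{sandwich}) and~(\ref{Cq}) give
\begin{equation}
\sqrt{2P(p)}\le\|C\|\le\sum_np_n\mu^n\|b_{n,q}\| .
\end{equation}
There are three kinds of terms.

(i) For $n$ in the support of $p^0$, use $B\ge w_1b_{n_1,t_1}$ and Lemma~\ref{L2}. These terms add up to at most $m(N-x)\sqrt{(\chi+o(1))/w_1}$, a quantity of exact order $\sqrt N\mu^N$.

(ii) For $n=n_j$ with $j<J$, use $B\ge N^{-2}b_{n_{j+1},t_1}$ and Lemma~\ref{L2}. Each such term is $O(N\mu^{\gamma N})$.

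(iii) For $n=n_J$, put $v:=w_J\mu^{n_J}b_{n_J,q}=w_J\sqrt{b_{n_J,t_0}b_{n_J,t_1}}$. Then $v_k\le\max(A_k,B_k)$. Hence $\|v\|^2\le\sum_kv_k\le\mu^{n_J}\le\mu^{2N}$.

The terms (ii) and (iii) are $o(\sqrt N\mu^N)$. With Eq.~(\ref{w1}) and the choice of $x$, we conclude that
\begin{equation}
2P(p)\le[1+o(1)]\,\chi(\gamma-1)\,\Phi(N)\,N\mu^{2N}. \label{upper}
\end{equation}

\subsection{Lower bound for all transmitters}

For each $N$, now let $p$ be any distribution of mean $N$ with $P(p)\le(1+1/N)P_{opt}(N)$. It exists because Eq.~(\ref{fid}) and Jensen's inequality give $P_{opt}(N)\ge\mu^{2N}/4>0$. Equations~(\ref{fid}) and~(\ref{upper}) imply $Z=O(\sqrt N\mu^N)$. Below, $n$ is a random variable with law $p$, and $\eta:=\exp(-N^{1/5})$.

\textit{Step 1: concentration.} Markov's inequality applied to $\mu^n$ gives
\begin{equation}
\Pr(n<N-N^{1/4})\le Z\mu^{N^{1/4}-N}=o(\eta/N). \label{low}
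\end{equation}
By Jensen's inequality,
\[
\mu^{-\mathbb{E}(N-n)_+}\le\mathbb{E}\,\mu^{-(N-n)_+}\le1+Z\mu^{-N}.
\]
Hence $\mathbb{E}(n-N)_+=\mathbb{E}(N-n)_+=O(\ln N)$. The event $H:=\{|n-N|\le N^{1/4}\}$ therefore has probability tending to $1$.

\textit{Step 2: the energy available at large $n$.} Define $x:=N-\mathbb{E}[n\,|\,H]$. The constraint $\mathbb{E}(n-N)=0$ and Eq.~(\ref{low}) give
\[
0\le\mathbb{E}\big[(n-N)\mathbf{1}_{n>N+N^{1/4}}\big]=x\Pr(H)+o(\eta).
\]
In particular $x\ge-o(\eta)$. Put $x':=\max(x,0)+\eta$, so that $x'\ge\eta$ and $x'-x\to0$. With $n_*:=\gamma N-N^{3/4}$, the last display implies
\begin{equation}
\Pr(n>n_*)\le[1+o(1)]\frac{x'}{(\gamma-1)N}. \label{high}
\end{equation}

\textit{Step 3: a test function.} Let
\[
g(k):=\exp\Big[-\frac{(1-\theta)(k-Nq)^2}{2Nq(1-q)}\Big].
\]
By Eq.~(\ref{sandwich}) and the Cauchy--Schwarz inequality,
\begin{equation}
2P(p)\ge\frac{\big[\sum_kg(k)C_k\big]^2}{\sum_kg(k)^2(A_k+B_k)}. \label{CS}
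\end{equation}
Both $g$ and $g^2$ have total variation $2$ on $\mathbb{R}$. Fix $t\in(0,1)$. By the Berry--Esseen theorem~\cite{Fel}, replacing $b_{n,t}$ by the normal law with the same mean and variance changes the averages of $g$ and $g^2$ by $O(n^{-1/2})$, uniformly in $N$. For $Y$ normal with mean $a$ and variance $v$, and $\beta>0$,
\begin{equation}
\mathbb{E}\,e^{-\beta(Y-Nq)^2/2}=\frac1{\sqrt{1+\beta v}}\exp\Big[-\frac{\beta(a-Nq)^2}{2(1+\beta v)}\Big]. \label{normal}
\end{equation}

\textit{Step 4: the numerator.} By Eq.~(\ref{normal}), $\sum_kg(k)b_{n,q}(k)=(2-\theta)^{-1/2}+o(1)$ uniformly for $n$ in $H$. Convexity of $m$ gives $\mathbb{E}[\mu^n|H]\ge m(N-x)$. Since $\ln m$ is Lipschitz, $m(N-x)=[1+o(1)]m(N-x')$. Keeping only the terms with $n$ in $H$ in Eq.~(\ref{Cq}), we get
\begin{equation}
\sum_kg(k)C_k\ge[1-o(1)]\frac{m(N-x')}{\sqrt{2-\theta}}. \label{num}
\end{equation}

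\textit{Step 5: the denominator.} We use $c$ for positive constants. Outside the window $|k-Nq|\le t_1N^{3/4}/2$ we have $g(k)^2\le e^{-c\sqrt N}$. By Hoeffding's inequality~\cite{Hoe}, the window has probability at most $e^{-c\sqrt N}$ under each of the following laws:
\begin{itemize}
\item $b_{n,t_1}$ with $n\le n_*$, whose mean is at most $Nq-t_1N^{3/4}$;
\item $b_{n,t_0}$ with $n\ge N-N^{1/4}$, since $t_0>q$ and these laws increase stochastically with $n$.
\end{itemize}
Together with Eq.~(\ref{low}), this shows that all of $A$, and the part of $B$ coming from $n\le n_*$, contribute $o(\eta/N)=o(x'/N)$ to the denominator of Eq.~(\ref{CS}).

For $n>n_*$, the variance of $b_{n,t_1}$ is at least $n_*t_1r_1=[1-o(1)]Nq(1-q)/\theta$. Dropping the exponential in Eq.~(\ref{normal}) gives, uniformly in such $n$,
\[
\sum_kg(k)^2b_{n,t_1}(k)\le\Big[1+\frac{2(1-\theta)}\theta\Big]^{-1/2}+o(1)=\sqrt{\frac\theta{2-\theta}}+o(1).
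\]
Using Eq.~(\ref{high}), we arrive at
\begin{equation}
\sum_kg(k)^2(A_k+B_k)\le[1+o(1)]\sqrt{\frac\theta{2-\theta}}\;\frac{x'}{(\gamma-1)N}. \label{den}
\end{equation}

Inserting Eqs.~(\ref{num}) and~(\ref{den}) into Eq.~(\ref{CS}) yields
\[
2P(p)\ge[1-o(1)]\,\chi(\gamma-1)N\,\frac{m(N-x')^2}{x'}\ge[1-o(1)]\,\chi(\gamma-1)\,\Phi(N)\,N\mu^{2N}.
\]
This matches Eq.~(\ref{upper}). By Lemma~\ref{L1}, Theorem~\ref{T2} follows.~$\blacksquare$

\section{Universal transmitter}\label{S4}

\textbf{Proof of Theorem~\ref{T3}.}~If $r_1=1$, then $B_k=\delta_{k0}$, and Eq.~(\ref{sandwich}) gives $2P(p)\le C_0^2\le\mu^{2\ell}\le\mu^{2N-4}$.

Now let $r_1<1$, so that $t_1<q\le1$. For the geometric distribution of mean $N$, the sequence $B$ is
\[
\Gamma_k:=(1-y)y^k,\qquad y:=\frac{Nt_1}{1+Nt_1}.
\]
Call its other two sequences $\tilde A$ and $\tilde C$. Since $\tilde C_k^2\le\tilde A_k\Gamma_k$, we have $\sum_k\tilde C_k^2/\Gamma_k\le1$. Put $D_k:=(1-w)\delta_{k0}+w\tilde C_k$. By convexity,
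\begin{equation}
\sum_k\frac{D_k^2}{\Gamma_k}\le\frac{1-w}{1-y}+w\le1+Nt_1. \label{D}
\end{equation}

The shift by $\ell$ in Eq.~(\ref{UN}) convolves these sequences with binomial laws. Let $I$ have law $b_{\ell,q}$ and $I'$ have law $b_{\ell,t_1}$. Coupling the underlying Bernoulli trials, we can arrange that $I-I'$ has law $b_{\ell,q-t_1}$. With all sequences set to zero at negative indices, the transmitter $U_N$ has
\[
C_k=\mu^\ell\,\mathbb{E}D_{k-I},\qquad B_k\ge w\,\mathbb{E}\Gamma_{k-I'} .
\]
For $k\ge I$ we have $\Gamma_{k-I'}=y^{I-I'}\Gamma_{k-I}$. The Cauchy--Schwarz inequality and Eq.~(\ref{D}) then give
\[
2P(p)\le\sum_k\frac{C_k^2}{B_k}\le\frac{\mu^{2\ell}}w\,\mathbb{E}\sum_{k\ge I}\frac{D_{k-I}^2}{\Gamma_{k-I'}}\le\frac{\mu^{2\ell}}w(1+Nt_1)\,\mathbb{E}\,y^{-(I-I')}.
\]
The last expectation equals $[1+(\gamma-1)/N]^\ell\le e^{\gamma-1}$. The claim follows from $w\ge1/N$ and $\ell\ge N-2$.~$\blacksquare$

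\section{Gaussian and number-state transmitters}\label{S5}

\textbf{Proof of Theorem~\ref{T4}.}~Let the reduced signal state be Gaussian, with mean $\mathbf d$ and covariance matrix $\mathbf V$, in units where the vacuum has $\mathbf V=\mathbf I$~\cite{Wee}. Then
\[
N=\tfrac14\mathrm{Tr}(\mathbf V-\mathbf I)+\tfrac14|\mathbf d|^2,
\]
and both terms are nonnegative. If $\hat n$ is the total signal photon number, then $(1-\mu)^M\mu^{\hat n}$ is the thermal state with covariance $\nu\mathbf I$, where $\nu:=(1+\mu)/(1-\mu)$. Integrating the product of the two Wigner functions gives
\[
Z=\langle\mu^{\hat n}\rangle=\det\Big[\mathbf I+\frac{1-\mu}2(\mathbf V-\mathbf I)\Big]^{-1/2}\exp\Big[-\frac12\mathbf d^T(\mathbf V+\nu\mathbf I)^{-1}\mathbf d\Big].
\]
We use $\ln\det\mathbf X\le\mathrm{Tr}(\mathbf X-\mathbf I)$ for $\mathbf X>0$, together with $\mathbf V\ge0$ and $1-\mu\le2/\nu$. This yields
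\[
-\ln Z\le\frac{1-\mu}4\mathrm{Tr}(\mathbf V-\mathbf I)+\frac{|\mathbf d|^2}{2\nu}\le\frac{2N}\nu .
\]
Equation~(\ref{fid}) gives the stated bound, and $\kappa_G=4/\nu<4\,\mathrm{artanh}(1/\nu)=\kappa$.

For a number state the problem is the classical test between $b_{N,t_0}$ and $b_{N,t_1}$. By Chernoff's theorem~\cite{Che}, its exponent is $-\psi(\lambda_*)$, where $\lambda_*$ minimizes
\[
\psi(\lambda):=\ln\big(r_0^\lambda r_1^{1-\lambda}+t_0^\lambda t_1^{1-\lambda}\big)
\]
on $[0,1]$. This function is convex, vanishes at both endpoints, and has $\psi(1/2)=\ln\mu<0$. Thus $0<\lambda_*<1$, and convexity gives
\[
\ln\mu\le\frac{\psi(\lambda_*)}{2\max(\lambda_*,1-\lambda_*)}<\frac{\psi(\lambda_*)}2 .
\]
Hence $-\psi(\lambda_*)<\kappa$.~$\blacksquare$

\section{Thermal noise}\label{S6}

\textbf{Proof of Theorem~\ref{T5}.}~Let $\mathcal{A}_G$ be the quantum-limited amplifier of gain $G$. Comparing the actions on first and second moments shows that $\mathcal{N}(\varepsilon)\circ\mathcal{E}(r_u)=\mathcal{A}_G\circ\mathcal{E}(r_u/G)$. The amplifier does not depend on $u$. By data processing~\cite{NG}, no transmitter does better on the noisy memory than on the pure-loss memory $\{r_0/G,r_1/G\}$. In particular, classical transmitters have error at least $\mathcal{C}(N,r_0/G,r_1/G)$. From now on, $P(p)$ refers to this rescaled memory.

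For the converse, let $p^{(M)}$ be distributions converging pointwise to a distribution $p$. Consider the transmitters
\begin{equation}
|\Psi_M\rangle:=\sum_{\mathbf n}\sqrt{\frac{p^{(M)}_{|\mathbf n|}}{d_{M,|\mathbf n|}}}\;|\mathbf n\rangle|\mathbf n\rangle,\qquad d_{M,n}:=\binom{M+n-1}n .
\end{equation}
We claim that on the noisy memory
\begin{equation}
\limsup_{M\to\infty}P_{err}(\Psi_M)\le P(p). \label{claim}
\end{equation}

The receiver heterodynes all reflected modes and divides the outcomes by $\sqrt G$. Since $\mathcal{A}_G^\dagger(|\beta\rangle\langle\beta|)=G^{-1}|\beta/\sqrt G\rangle\langle\beta/\sqrt G|$, this is the same as heterodyning before the amplifier. Let $\boldsymbol\alpha\in\mathbb{C}^M$ be the result, and let $\hat a_i$ be the idler modes. As in Ref.~\cite{SZZ}, a passive interferometer isolates the mode $\hat c^\dagger:=\sum_i\bar\alpha_i\hat a_i^\dagger/\|\boldsymbol\alpha\|$. The receiver keeps this mode, records the total photon number of the other $M-1$ idler modes, and forgets $\boldsymbol\alpha$. None of these steps depends on $u$. Call the resulting state $\omega_M$.

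Fix $u$, and write $r=r_u/G$ and $t=1-r$. Refer the outcomes to the probability measure $\pi^{-M}e^{-\|\boldsymbol\alpha\|^2}d^{2M}\boldsymbol\alpha$, with expectation $\mathbb{E}$. For a loss pattern $\mathbf k$ with $|\mathbf k|=k$, the unnormalized idler vector is
\[
\sum_{\mathbf j}\Big[\frac{p^{(M)}_{|\mathbf j|+k}\,t^kr^{|\mathbf j|}}{d_{M,|\mathbf j|+k}}\Big]^{1/2}\prod_i\Big[\binom{j_i+k_i}{k_i}^{1/2}\frac{\bar\alpha_i^{\,j_i}}{\sqrt{j_i!}}\Big]\,|\mathbf j+\mathbf k\rangle .
\]
By the multinomial theorem this equals $O_k|\mathbf k\rangle$, where
\[
O_k:=\sum_{j\ge0}\Big[\frac{p^{(M)}_{j+k}\,t^kr^j}{d_{M,j+k}}\Big]^{1/2}\frac{(\|\boldsymbol\alpha\|\hat c^\dagger)^j}{j!} .
\]
Summing over these patterns gives $O_k\Pi_kO_k^\dagger$, where $\Pi_k$ projects onto $k$ idler photons. Now $\Pi_k$ dominates the projector onto the $k$-photon states in which $\hat c$ is empty, and the latter has rank $d_{M-1,k}$. Therefore
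\[
\omega_M\ge\omega_M':=\sum_kd_{M-1,k}\,|k\rangle\langle k|\otimes\mathbb{E}\big[O_k|0\rangle\langle0|O_k^\dagger\big].
\]
For fixed $n$, as $M\to\infty$, we have $d_{M,n}\sim M^n/n!$ and $\mathbb{E}\|\boldsymbol\alpha\|^n\sim M^{n/2}$. Hence every number-basis entry of $\omega_M'$ converges to the corresponding entry of
\[
\omega:=\sum_k|k\rangle\langle k|\otimes|\phi_k\rangle\langle\phi_k|,\qquad|\phi_k\rangle:=\sum_j\sqrt{p_{j+k}\,b_{j+k,t}(k)}\,|j\rangle .
\]
Since $\mathrm{Tr}\,\omega=1$ and $\mathrm{Tr}\,\omega_M'\le1$, Fatou's lemma gives $\mathrm{Tr}\,\omega_M'\to1$. Thus $\|\omega_M-\omega_M'\|_1\to0$, and $\omega_M\to\omega$ entrywise. Entrywise convergence of states to a state implies convergence in trace norm, as one sees by truncating to a finite block which carries almost all of the trace. The two limits, for $u=0$ and $u=1$, have Helstrom error $P(p)$. This proves Eq.~(\ref{claim}).

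Taking $p^{(M)}=p$ to be any distribution of mean $N$, Lemma~\ref{L1} gives the first assertion of the theorem.

The transmitter $T_{M,N}$ also has the form $\Psi_M$, with negative binomial laws $p^{(M)}$ which converge to the Poisson law $p$ of mean $N$. For this $p$, the distributions $A$ and $B$ are Poisson with different means, so $\delta>0$. Direct summation gives $C_k^2=e^{-N\Delta_r/G}A_kB_k$. Equation~(\ref{gain}) then yields $P(p)<\mathcal{C}(N,r_0/G,r_1/G)$, and Eq.~(\ref{claim}) gives the second assertion.~$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Pir} S. Pirandola, \textit{Quantum reading of digital memories}, arXiv:0907.3398; Phys. Rev. Lett. \textbf{106}, 090504 (2011).
\bibitem{Ort} G. Ortolano, E. Losero, S. Pirandola, M. Genovese, and I. Ruo-Berchera, Sci. Adv. \textbf{7}, eabc7796 (2021).
\bibitem{NY} R. Nair and B. J. Yen, Phys. Rev. Lett. \textbf{107}, 193602 (2011).
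\bibitem{Nair11} R. Nair, Phys. Rev. A \textbf{84}, 032312 (2011).
\bibitem{Nair18} R. Nair, Phys. Rev. Lett. \textbf{121}, 230801 (2018).
\bibitem{Tej} J. Prabhu Tej, A. R. Usha Devi, and A. K. Rajagopal, arXiv:1210.0791.
\bibitem{HLSW} Z. Huang, L. Lami, V. Singh, and M. M. Wilde, arXiv:2603.19911.
\bibitem{Gag} C. N. Gagatsos, arXiv:2610.30295.
\bibitem{NG} R. Nair and M. Gu, Optica \textbf{7}, 771 (2020); arXiv:2002.12252.
\bibitem{SZZ} H. Shi, B. Zhang, and Q. Zhuang, arXiv:2207.06609.
\bibitem{Hel} C. W. Helstrom, \textit{Quantum Detection and Estimation Theory} (Academic Press, New York, 1976).
\bibitem{Fel} W. Feller, \textit{An Introduction to Probability Theory and Its Applications} (Wiley, New York), Vol.~I, Ch.~VII, and Vol.~II, Ch.~XVI.
\bibitem{Hoe} W. Hoeffding, J. Am. Stat. Assoc. \textbf{58}, 13 (1963).
\bibitem{Wee} C. Weedbrook \textit{et al.}, Rev. Mod. Phys. \textbf{84}, 621 (2012).
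\bibitem{Che} H. Chernoff, Ann. Math. Stat. \textbf{23}, 493 (1952).
\end{thebibliography}
\end{document}
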